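\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\mx}[1]{\|#1\|_{\max}}
\newcommand{\tn}[1]{\|#1\|_{\Sigma}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\M}{\mathcal{M}_r}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\e}{\epsilon}
\newcommand{\hX}{\hat X}
\newcommand{\hQ}{\hat Q}

\title{The Limits of Max-Norm Matrix Reconstruction:\\ Optimal Tuning Gives the Exponent $12/7$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider max-norm constrained least squares for reconstructing a bounded, exactly low-rank matrix from entries observed with i.i.d.\ Gaussian noise. We show that the $1/\e^2$ sample complexity obtained by Foygel and Srebro is unavoidable for their estimator. Enlarging the radius of the constraint improves it to $1/\e^{12/7}$, and no way of choosing the radius improves this exponent. In particular, for a fully observed $n\times n$ matrix of rank one, the optimally tuned max-norm estimator has worst-case mean-squared error $\Theta(n^{-7/12})$, while the trace-norm achieves $\tilde O(n^{-1})$.
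\end{abstract}

\section{Introduction}

We consider reconstructing a matrix $M\in\mathbb{R}^{n\times n}$, of rank at most $r$ and with entries in $[-1,1]$, from $s\le n^2$ random entries observed with noise of variance $\sigma^2\le1$. \citet{FS} showed that least squares over the max-norm ball of radius $\sqrt r$ reaches mean-squared error $\e$ with
\begin{equation}\label{eq:FS}
s=\tilde O\left(\frac{rn}{\e}\cdot\frac{\sigma^2+\e}{\e}\right).
\end{equation}
Guarantees for the trace-norm scale as $1/\e$ rather than $1/\e^2$ \citep{NW,KLT}. Foygel and Srebro asked whether this gap arises because their analysis uses neither the independence of the noise nor the exact low rank of $M$. Lower bounds that hold for all estimators cannot settle this, since under these two assumptions the fast rate is attainable.

In this paper we show that the gap belongs to the estimator. With radius $\sqrt r$, the factor $\sigma^2/\e$ in \eqref{eq:FS} is necessary even for i.i.d.\ Gaussian noise and exactly low-rank $M$. A \emph{larger} radius does better. For $\e\le\sigma^2/\log^5n$, it needs only
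\begin{equation}\label{eq:new}
s=O\left(\frac{rn}{\e}\cdot\Big(\frac{\sigma^2}{\e}\Big)^{5/7}\right)
\end{equation}
observations. Among bounds linear in $n$, the exponent $5/7$ is optimal, even if the radius is chosen by an oracle that sees both the data and $M$. More precisely, once $s$ exceeds roughly $n^{5/3}(r/\sigma^2)^{1/3}$, the worst-case error under oracle tuning is
\[
\Theta\big(r^{7/12}\sigma^{5/6}n^{1/4}s^{-5/12}\big).
\]

Two effects produce these exponents. A max-norm constraint gives each row and column its own budget, and the estimator spends whatever it can on fitting noise. If the radius is small, a signal carried by a few columns is not worth the budget it would take from all the rows, and it is discarded. If the radius is large, the fitted noise is itself large. Its size is set by the number of singular values near the top of the noise spectrum. We compute both effects up to constants.

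\paragraph{Notation.} We write $|X|_2$ for the Frobenius norm, $|X|_\infty$ for the largest entry magnitude, $\|X\|$ for the spectral norm and $\tn X$ for the trace-norm. Let $Q(X)=|X|_2^2/n^2$, and let $\M$ be the set of $n\times n$ matrices of rank at most $r$ with $|M|_\infty\le1$. The letters $c,C$ denote positive absolute constants that may change from line to line. We assume that $n$ exceeds an absolute constant, and $o(1)$ denotes a quantity tending to zero with $n$, uniformly in the other parameters.

\section{The Max-Norm as a Budget}

\begin{definition}
The \textbf{max-norm} $\mx X$ is the least $A$ for which $X=UV^T$ with every row of $U$ and of $V$ having squared length at most $A$.
\end{definition}

We use the standard bounds (see \citealp{SS,FS})
\[
|X|_\infty\le\mx X\le\sqrt{\operatorname{rank}(X)}\,|X|_\infty,\qquad \tn X\le n\mx X .
\]
Fitting $M\in\M$ leaves part of the budget unused, and the triangle inequality values this part at $A-\mx M$. The next lemma shows that, on average over rows and columns, it is nearly $A-\tn M/n$. A large max-norm ball therefore charges $M$ almost as a trace-norm ball would.

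\begin{lemma}\label{lem:budget}
Let $M\in\M$, $T=\tn M/n$ and $A\ge\sqrt r$. There are diagonal matrices $D_1,D_2$ with entries in $[0,\sqrt A]$ such that $\mx{M+D_1XD_2}\le A$ whenever $\mx X\le1$, and
\[
\frac{\tr D_1}{n}\cdot\frac{\tr D_2}{n}\ge A-T-\frac{16r}{A}.
\]
\end{lemma}

\begin{proof}
If $A<4\sqrt r$, take $D_1=D_2=0$. Otherwise let $M=\sum_{l\le r}\theta_lu_lv_l^T$ be an SVD. The factors with columns $\sqrt{\theta_l}u_l$ and $\sqrt{\theta_l}v_l$ have squared row lengths $\alpha_i=\sum_l\theta_lu_{li}^2$ and $\alpha_j'=\sum_l\theta_lv_{lj}^2$. The $\alpha_i$ average to $T$. By Cauchy--Schwarz, $\alpha_i^2\le(MM^T)_{ii}\sum_lu_{li}^2\le n\sum_lu_{li}^2$, so the $\alpha_i^2$ average to at most $r$. The same holds for the $\alpha'_j$.

Call row $i$ heavy if $\alpha_i>A/4$ and light otherwise, and likewise for columns. Split $M$ into three pieces, each with max-norm at most $\sqrt r$. On light rows and light columns, keep the factorization above. Factor the heavy rows using squared length at most $A/4$ on those rows and $4r/A$ on all columns. Factor the rest using at most $A/4$ on heavy columns and $4r/A$ on light rows. Concatenating gives a factorization of $M$ whose squared row lengths satisfy
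\[
a_i\le\min\{\alpha_i,A/4\}+4r/A\le A/2,\qquad \frac1n\sum_ia_i\le T+\frac{4r}A,\qquad\frac1n\sum_ia_i^2\le4r,
\]
and similarly for the squared lengths $a_j'$ on columns.

Put $D_1=\operatorname{diag}(\sqrt{A-a_i})$ and $D_2=\operatorname{diag}(\sqrt{A-\smash{a_j'}})$. A further concatenation gives the max-norm bound. Since $\sqrt{1-x}\ge1-x/2-x^2/2$ on $[0,1]$, and $T\le\sqrt r\le A/4$, each normalized trace is at least $\sqrt A\,(1-T/(2A)-4r/A^2)>0$. Their product is at least $A-T-8r/A$.
\end{proof}

\section{Upper and Lower Bounds on Reconstruction}

We observe $Y_t=M_{i_tj_t}+\sigma g_t$ for $t=1,\dots,s$, with independent standard Gaussians $g_t$. The locations are uniform and independent of the noise, and may be drawn either with or without replacement. Throughout we assume
\begin{equation}\label{eq:standing}
0<\sigma\le1,\qquad rn\sigma^{-2}\log^5n\le s\le n^2 .
\end{equation}
A \emph{minimizer at radius $A$} is any
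\[
\hX\in\arg\min\Big\{\sum_t(Y_t-X_{i_tj_t})^2:\ \mx X\le A,\ |X|_\infty\le B\Big\}.
\]
Our lower bounds hold for every $B\in[1,\infty]$, and our upper bounds for every $B\in[2,\infty]$. The two squared-loss estimators of \citet[Theorem 2]{FS} have $A=\sqrt r$ and $B\in\{1,\infty\}$. Set
\[
d=\frac sn,\qquad\tau=\frac{\sigma}{\sqrt d},\qquad\Delta=\frac{\log^2n}{d},\qquad
\rho(A)=\frac{r\tau}{A}+\tau A\Big(\frac{A}{\tau n}\Big)^{2/5}.
\]
The two terms of $\rho(A)$ are the discarded signal and the fitted noise.

\begin{theorem}\label{thm:fixed}
There is an absolute constant $c_0\in(0,1)$ such that, for $\sqrt r\le A\le c_0\tau/\Delta$:
\begin{itemize}
\item[a.] \textbf{Upper bound.} For every $M\in\M$, with the supremum taken over minimizers at radius $A$,
\[
\E\sup_{\hX}Q(\hX-M)\le C\big(\rho(A)+\Delta A^2\big).
\]
\item[b.] \textbf{Matching lower bound.} If $\Delta A^2\le c_0\rho(A)$, there is an $M\in\M$ for which, with probability at least $1-n^{-10}$, every minimizer at radius $A$ has $Q(\hX-M)\ge c\rho(A)$.
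\end{itemize}
\end{theorem}

\begin{remark}\label{rem:FS}
Under \eqref{eq:standing}, both parts apply to $A=\sqrt r$. The worst-case error at this radius is therefore $\Theta(\sigma\sqrt{rn/s})$, so the term $rn\sigma^2/\e^2$ in \eqref{eq:FS} is necessary. The lower bound also holds for the excess error in reconstructing the full noisy matrix $Y=M+Z$, when $s\le cn^2$ entries are drawn without replacement. Indeed, $\|Z\|\le3\sigma\sqrt n$ with high probability and $\tn{\hX-M}\le2n\sqrt r$, so $Q(\hX-Y)-Q(Z)\ge Q(\hX-M)-12\sigma\sqrt{r/n}$.
\end{remark}

We next let the radius vary. Balancing $r\tau/A$ against each of the other two terms in Theorem~\ref{thm:fixed}a gives
\begin{align*}
A_*&=r^{5/12}(\tau n)^{1/6},&\e_*&=r\tau/A_*=r^{7/12}\sigma^{5/6}n^{1/4}s^{-5/12},\\
A_\circ&=(r\tau/\Delta)^{1/3},&\e_\circ&=r\tau/A_\circ=\big(\sigma rn\log(n)/s\big)^{2/3}.
\end{align*}
We have $A_*\le A_\circ$ exactly when $s\ge s_*:=n^{5/3}(r/\sigma^2)^{1/3}\log^{8/3}n$.

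\begin{theorem}\label{thm:oracle}
At radius $\bar A=\min\{A_*,A_\circ\}$, every $M\in\M$ has $\E\sup_{\hX}Q(\hX-M)\le C\max\{\e_*,\e_\circ\}$. If $s\ge s_*$, this cannot be improved: there is an $M\in\M$ such that, with probability at least $1-n^{-10}$,
\[
Q(\hX-M)\ge c\,\e_*\qquad\text{simultaneously for all $A\ge0$ and all minimizers $\hX$ at radius $A$.}
\]
\end{theorem}

\begin{remark}
The lower bound covers every data-dependent radius. It also covers max-norm penalization with any penalty level, since a penalized solution $\hX$ is a minimizer at radius $\mx{\hX}$.
\end{remark}

\begin{corollary}\label{cor}
Let $d_\e=(r/\e)(\sigma^2/\e)^{5/7}$. If $\e\le\sigma^2/\log^5n$ and $Cnd_\e\le s\le n^2$, the radius $\bar A$ gives expected error at most $\e$ on $\M$. Conversely, fix $r$ and $\sigma$, let $\e$ be sufficiently small, and take $n=\lfloor cd_\e\rfloor$ and $s=n\lfloor cd_\e\rfloor$. Then for some $M\in\M$, with probability at least $1-n^{-10}$, every minimizer at every radius has error above $\e$.
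\end{corollary}

\begin{proof}
We have $\e_*=\e\,(d_\e/d)^{7/12}(d/n)^{1/6}$. Also $\e_\circ\le\e\,(d_\e/d)^{2/3}$ as soon as $(\sigma^2/\e)^{3/14}\ge\log n$. Both claims now follow from Theorem~\ref{thm:oracle}, the second with $d=n$.
\end{proof}

For sparser samples, a polynomial gap persists if the noise level may depend on the location, as it may in Theorem 3 of \citet{FS}.

\begin{theorem}\label{thm:sparse}
Let $n$ be even and $4rn\sigma^{-2}\log^5n\le s\le\min\{s_*,n^2/2\}$. Suppose that the noise is $N(0,\sigma^2)$ in the top-left $\frac n2\times\frac n2$ block and zero elsewhere. There is an $M\in\M$ such that, with probability at least $1-n^{-10}$, at every radius some minimizer has $Q(\hX-M)\ge c\,\e_\circ/\log^2n$.
\end{theorem}

Section~\ref{sec:noise} describes how well the max-norm ball can fit noise. Section~\ref{sec:two} derives the two sources of error, and Section~\ref{sec:lower} combines them into the lower bounds. Section~\ref{sec:upper} proves the upper bounds.

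\subsection{Fitting the noise}\label{sec:noise}

Let $N_{ij}$ be the number of observations at $(i,j)$, and define
\[
\hQ(X)=\frac1s\sum_{ij}N_{ij}X_{ij}^2,\qquad W=\frac1{\sqrt d}\sum_tg_te_{i_t}e_{j_t}^T,\qquad w(X)=\frac{\langle W,X\rangle}n .
\]
Expanding the square shows that a minimizer $\hX$ and any feasible $X'$ satisfy
\begin{equation}\label{eq:basic}
\hQ(\hX-M)+2\tau\big(w(X')-w(\hX)\big)\le\hQ(X'-M).
\end{equation}

For tail bounds we may work in the \emph{independent model}. There the $N_{ij}$ are i.i.d.\ Bernoulli or Poisson variables with mean $d/n$, and $W_{ij}=\sqrt{N_{ij}/d}\,g_{ij}$ with i.i.d.\ standard Gaussians $g_{ij}$. Conditioning on $\sum N_{ij}=s$, which has probability at least $c/n$, recovers the two sampling schemes. We write ``w.h.p.''\ for probability $1-O(n^{-20})$ in the independent model, which leaves room for this conditioning.

Our main probabilistic tool is the bound
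\begin{equation}\label{eq:conc}
\mathbf P\Big(|J-\E J|>C\big(\sqrt{Lt\,\E J}+Lt\big)\Big)\le2e^{-t}.
\end{equation}
By Bernstein's inequality, it holds when $J$ is a combination of the $N_{ij}$ with coefficients in $[0,L]$. By the Hanson--Wright inequality \citep{RV}, it holds for $J=\xi^TP\xi$ when $0\preceq P\preceq LI$ and $\xi$ is a standard Gaussian or uniform sign vector.

Let $\eta_0=C_0\Delta^{1/3}+r/n$, where $C_0$ is a large absolute constant. The next two lemmas are proved in the appendices.

\begin{lemma}\label{lem:iso}
W.h.p., every matrix $X$ satisfies
\[
Q(X)\le C\big(\hQ(X)+\Delta\mx X^2\big)\qquad\text{and}\qquad\hQ(X)\le C\big(Q(X)+\Delta\mx X^2\big).
\]
\end{lemma}

\begin{lemma}\label{lem:res}
Let $H=\left(\begin{smallmatrix}0&W\\W^T&0\end{smallmatrix}\right)$, $G_\eta=((2+\eta)I-H)^{-1}$, $\gamma_\eta=\frac1{2n}\tr G_\eta$, and $m(z)=\frac12(z-\sqrt{z^2-4})$. W.h.p., $\|W\|\le2+\eta_0/2$ and, for all $\eta\in[\eta_0,3]$,
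\[
|\gamma_\eta-m(2+\eta)|\le\sqrt\eta/1000,\qquad|G_\eta-\gamma_\eta I|_\infty\le C\sqrt{\Delta/\eta}.
\]
\end{lemma}

Let $\Ev$ be the event that the conclusions of both lemmas hold. It does not involve $M$, and it is invariant under permutations of rows and of columns. Since $0\le1-m(2+\eta)\le\sqrt\eta$, on $\Ev$ we have
\begin{equation}\label{eq:gdiff}
0\prec G_\eta\preceq(2/\eta)I,\qquad|\gamma_\eta-1|\le2\sqrt\eta\qquad(\eta_0\le\eta\le3).
\end{equation}
If $X=UV^T$ and $\Phi$ is $U$ stacked on $V$, then
\begin{equation}\label{eq:form}
|G_\eta^{-1/2}\Phi|_2^2=(2+\eta)|\Phi|_2^2-2n\,w(X).
\end{equation}

The maximum of $w$ on the unit max-norm ball is close to $2$. We now show that coming within order $\eta$ of it takes a mean-squared magnitude of order exactly $1/(n\eta^{3/2})$.

\begin{lemma}\label{lem:edge}
On $\Ev$, the following hold for every $\eta\in[\eta_0,1]$.
\begin{itemize}
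\item[a.] If $\mx X\le A$ and $w(X)\ge(2-\eta/2)A$, then $Q(X)\ge cA^2/(n\eta^{3/2})$.
\item[b.] There is a matrix $X_\eta$, depending on $W$ equivariantly under row and column permutations, with
\[
\mx{X_\eta}\le1,\qquad w(X_\eta)\ge2-C\eta,\qquad Q(X_\eta)\le\frac C{n\eta^{3/2}},\qquad|X_\eta|_\infty\le\frac{C\sqrt\Delta}\eta .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Suppose $k$ singular values of $W$ exceed $2-\eta$. Each is an eigenvalue of $H$ and contributes at least $1/(6\eta)$ to the trace of $G_\eta-G_{2\eta}\succeq0$. By \eqref{eq:gdiff}, $k\le Cn\eta^{3/2}$. Capping the singular values at $2-\eta$ gives $W=W_1+W_2$ with $\|W_1\|\le2-\eta$ and $|W_2|_2\le2\eta\sqrt k$. Hence $w(X)\le(2-\eta)A+2\eta\sqrt{kQ(X)}$, which gives $kQ(X)\ge A^2/16$.

(b) Take the second difference
\[
K=\eta^{-1/2}(G_\eta-2G_{2\eta}+G_{3\eta})=2\eta^{3/2}G_\eta G_{2\eta}G_{3\eta}\succeq0,\qquad\kappa=\frac{\tr K}{2n}.
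\]
We have $m''(z)=2(z^2-4)^{-3/2}$, and $4\eta\le z^2-4\le21\eta$ on $[2+\eta,2+3\eta]$. So the corresponding second difference of $m$ lies in $[\sqrt\eta/49,\sqrt\eta/4]$, and Lemma~\ref{lem:res} gives $0.01\le\kappa\le1$. For large $C_0$ it also gives
\[
|K-\kappa I|_\infty\le C\sqrt\Delta/\eta\le\sqrt\eta/200 .
\]
Thus $D=\operatorname{diag}(K_{ii}^{-1/2})$ satisfies $\|D\|\le C$ and $\|D-\kappa^{-1/2}I\|\le C\sqrt\eta$.

Let $\Phi=DK^{1/2}$, which has unit rows, and let $X_\eta$ be the upper-right block of $\Phi\Phi^T=DKD$. The bounds on $\mx{X_\eta}$ and $|X_\eta|_\infty$ are immediate. The bound on $Q(X_\eta)$ follows from $|K|_2^2\le\|K\|\tr K\le Cn\eta^{-3/2}$. Finally, \eqref{eq:gdiff} gives $\tr(G_\eta^{-1}K)=2\sqrt\eta\,\tr(G_{2\eta}-G_{3\eta})\le Cn\eta$. Since $\|G_\eta^{-1}\|\le6$,
\[
|G_\eta^{-1/2}\Phi|_2^2\le\frac2\kappa\tr(G_\eta^{-1}K)+12\,\|D-\kappa^{-1/2}I\|^2\tr K\le Cn\eta .
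\]
By \eqref{eq:form}, $w(X_\eta)\ge2-C\eta$.
\end{proof}

At radius $A$ we will use the scale
\[
\nu(A)=\max\Big\{\eta_0,\ \Big(\frac A{\tau n}\Big)^{2/5},\ \frac{A\Delta}\tau\Big\}.
\]
The function $\nu$ is continuous and nondecreasing, and $\nu(A)/A$ is nonincreasing. Assumption \eqref{eq:standing} gives
\[
n\Delta\ge\log^2n,\qquad\tau^2/\Delta\le\log^{-2}n,\qquad\sqrt r\Delta/\tau=o(1).
\]
The minimum over $A$ of $\max\{r/A^2,A\Delta/\tau\}$ is $\eta_\circ=(r\Delta^2/\tau^2)^{1/3}=o(1)$, attained at $A_\circ$. Since $\eta_\circ^3\ge r\Delta\log^2n$, both $\Delta^{1/3}$ and $r/n$ are $o(\eta_\circ)$. So $\eta_0=o(1)$, and
\begin{equation}\label{eq:eta0}
\tau A\eta_0=o(1)\cdot\max\{r\tau/A,\ \Delta A^2\}\qquad\text{for all }A>0 .
\end{equation}
It follows that every $A$ in the range of Theorem~\ref{thm:fixed} has $\nu(A)\le c_0$ and $(r/n)\log^2n\le r\tau/A\le1$. The radius $\bar A$ lies in this range, and $\nu(\bar A)=r/\bar A^2=o(1)$.

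Suppose $\Ev$ holds and $\nu(A)\le1$. Lemmas~\ref{lem:iso} and~\ref{lem:edge}b and the definition of $\nu$ give
\begin{equation}\label{eq:comp}
\hQ(AX_{\nu(A)})\le CA^2\Big(\frac1{n\nu(A)^{3/2}}+\Delta\Big)\le C\tau A\nu(A),\qquad|AX_{\nu(A)}|_\infty\le\frac{C\tau}{\sqrt\Delta}\le1 .
\end{equation}
So $X'=AX_{\nu(A)}$ is feasible at every radius at least $A$. By \eqref{eq:basic}, every minimizer at such a radius satisfies
\begin{equation}\label{eq:must}
w(\hX)\ge2A-CA\nu(A)-\hQ(M)/\tau .
\end{equation}

\subsection{The two sources of error}\label{sec:two}

For $\beta\in[r/n,1]$, let $h=\lfloor\beta n/r\rfloor$ and let $\Xi$ be a uniformly random $n\times r$ sign matrix, independent of the locations and the noise. Form $M_\beta$ by repeating each column of $\Xi$ exactly $h$ times and padding with zero columns. Then $M_\beta\in\M$ and $\beta/2\le Q(M_\beta)\le\beta$.

\begin{lemma}[A small radius discards the signal]\label{lem:small}
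There is an absolute constant $c_1\in(0,1)$ for which the following holds w.h.p.\ when $M=M_\beta$. We have $\hQ(M)\le2\beta$, and for all $A>0$ with
\[
\nu(A)\le1\qquad\text{and}\qquad\tau A\nu(A)+\beta\le c_1r\tau/A,
\]
every minimizer at radius $A$ has $Q(\hX-M)>\beta/8$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:conc}, since $s\beta\ge\log^5n$. Condition on a realization of $(N,W)$ in $\Ev$, and let $P$ be the upper-left block of $G_{\eta_0}$. For a unit vector $x\in\mathbb R^r$, the quantity $x^T\Xi^TP\,\Xi x$ is a positive semidefinite quadratic form in the entries of $\Xi$. Its trace is at most $Cn$ and its norm is at most $2/\eta_0$. Apply \eqref{eq:conc} with $t=C(r+\log n)\le Cn\eta_0$ on a $1/4$-net of the sphere of size at most $9^r$. This gives $\|\Xi^TP\,\Xi\|\le Cn$ w.h.p.

Suppose that $Q(\hX-M)\le\beta/8$, and write $\hX=UV^T$ with squared row lengths at most $A$. Then $|\hX-M|_2\le|M|_2/2$, so by Cauchy--Schwarz
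\[
nrh/2=|M|_2^2/2\le\langle\hX,M\rangle\le h\sqrt{rA}\,|\Xi^TU|_2 .
\]
With $\Phi$ equal to $U$ stacked on $V$, \eqref{eq:form} now gives
\[
\frac{n^2r}{4A}\le|\Xi^TU|_2^2\le\|\Xi^TP\,\Xi\|\cdot|G_{\eta_0}^{-1/2}\Phi|_2^2\le Cn^2\big((2+\eta_0)A-w(\hX)\big).
\]
By \eqref{eq:must}, $r\tau/A\le C(\tau A\nu(A)+\beta)$. This is impossible if $c_1$ is small.
\end{proof}

\begin{lemma}[A large radius fits the noise]\label{lem:large}
There is an absolute constant $c_2\in(0,1)$ for which the following holds on $\Ev$. If $A'>0$, $\nu(A')\le c_2$ and $\hQ(M)\le\tau A'\nu(A')$, then every minimizer at every radius $A\ge A'$ has
\[
Q(\hX)\ge\frac{cA'^2}{n\,\nu(A')^{3/2}} .
\]
\end{lemma}

\begin{proof}
Both $t\nu(t)$ and $t^2/\nu(t)^{3/2}$ increase with $t$. We may therefore increase $A'$ until either $A'=A$ or $\nu(A')=c_2$. By \eqref{eq:must}, $w(\hX)\ge(2-C_1\nu(A'))A'$ for an absolute constant $C_1\ge1$. Take $c_2=1/(2C_1)$.

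If $A'=A$, apply Lemma~\ref{lem:edge}a with $\eta=2C_1\nu(A)$. If $\nu(A')=c_2$, then
\[
A'\le w(\hX)\le|W|_2|\hX|_2/n\le3\sqrt{nQ(\hX)},
\]
which again gives the claim.
\end{proof}

\subsection{Proofs of the lower bounds}\label{sec:lower}

It suffices to prove each bound for a random $M$, since by averaging some fixed $M$ has no larger failure probability.

\paragraph{Theorem~\ref{thm:fixed}b.} Take $c_0=\min\{c_1/4,c_2\}$, and write $\rho(A)=x+y$ with $x=r\tau/A$. By \eqref{eq:eta0} and the hypothesis,
\[
y\le\tau A\nu(A)\le\max\{y,\ c_0(x+y)\}.
\]
If $y\le c_1x/2$, the right side is at most $c_1x/2$. Lemma~\ref{lem:small} with $\beta=c_1x/2$ then gives error at least $c\rho(A)$. If $y>c_1x/2$, the right side equals $y$, so $\nu(A)=(A/(\tau n))^{2/5}$. Lemma~\ref{lem:large} with $M=0$ and $A'=A$ then gives error at least $cy$, and $y\ge c_1\rho(A)/3$. \qed

\paragraph{Theorem~\ref{thm:oracle}, lower bound.} Here $\bar A=A_*$, so $\nu(A_*)=r/A_*^2=(A_*/(\tau n))^{2/5}=o(1)$. Let $a=\sqrt{c_1/2}$, and take $M=M_\beta$ with $\beta=b\e_*$ for a small constant $b\le a^2/2$. At $A=0$ the error is $Q(M)\ge\beta/2$.

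For $0<A\le aA_*$, we have $\tau A\nu(A)\le\tau Ar/A_*^2\le a^2r\tau/A$ and $\beta\le br\tau/A$. By Lemma~\ref{lem:small}, the error exceeds $\beta/8$.

For $A>aA_*$, put $A'=aA_*$. Then $a\nu(A_*)\le\nu(A')\le\nu(A_*)$, so $\tau A'\nu(A')\ge a^2\e_*\ge2\beta\ge\hQ(M)$. Lemma~\ref{lem:large} gives
\[
Q(\hX)\ge\frac{ca^2A_*^2}{n\,\nu(A_*)^{3/2}}=ca^2\e_*\ge4\beta
\]
when $b$ is small enough. Since $Q(M)\le\beta$, the triangle inequality gives $Q(\hX-M)\ge\beta$. The events used do not depend on $A$. \qed

\paragraph{Theorem~\ref{thm:sparse}.} Here $\bar A=A_\circ$. Place $M_\beta$, built in dimension $n/2$ with $\beta=b\e_\circ$, in the noisy block, and put zeros elsewhere. Passing to a submatrix does not increase the max-norm, and the max-norm of a block-diagonal matrix is the largest max-norm of its blocks. So every minimizer restricts to a minimizer of the problem on the noisy block. Conversely, any minimizer on that block extends to a full minimizer by placing in the bottom-right block any feasible matrix that vanishes on the sample.

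W.h.p.\ the noisy block receives between $s/8$ and $s/2$ observations. Given their number, the block problem satisfies \eqref{eq:standing}, and its $\tau$ and $\nu$ are within constant factors of ours. As in the preceding proof, for small constants $a$ and $b$, Lemma~\ref{lem:small} gives error at least $c\,\e_\circ$ at all radii $A\le aA_\circ$.

For $A>aA_\circ$, choose at least $d/8$ disjoint groups of $\lceil n/d\rceil$ rows in the bottom-right block. In the independent model, each pair of a group and a column is unobserved with probability at least $1/16$, independently. So w.h.p.\ every column has at least $d/256$ unobserved groups. Let $k=\lfloor a^2A_\circ^2\rfloor$. Then $1\le k\le d/256$, because $A_\circ^2=r/\eta_\circ\to\infty$ and $A_\circ\le\tau/\Delta\le\sqrt d/\log^2n$. In each column, put ones on $k$ unobserved groups. Representing each group by a standard basis vector shows that this matrix has max-norm at most $\sqrt k\le A$. It contributes error at least $k/(2d)\ge c\,\e_\circ/\log^2n$. \qed

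\subsection{Proofs of the upper bounds}\label{sec:upper}

Let $\eta=\nu(A)$ and $T=\tn M/n$, and work on $\Ev$. Take $D_1,D_2$ from Lemma~\ref{lem:budget}, and set $X'=M+D_1X_\eta D_2$. The entries of $X'-M$ are no larger in magnitude than those of $AX_\eta$. By \eqref{eq:comp}, $X'$ is feasible and $\hQ(X'-M)\le C\tau A\eta$. By permutation symmetry, $\E[W_{ij}(X_\eta)_{ij}\mid\Ev]$ does not depend on $(i,j)$. Since $D_1$ and $D_2$ are deterministic,
\begin{equation}\label{eq:gain}
\E[w(X'-M)\mid\Ev]=\frac{\tr D_1}n\,\frac{\tr D_2}n\,\E[w(X_\eta)\mid\Ev]\ge2(A-T)-\frac{32r}A-CA\eta .
\end{equation}

A minimizer cannot gain much more than this. Let $F=\hX-M$. Obtain $F_2$ from $F$ by projecting, on the left and on the right, off the column and row spaces of $M$. Then $F_1=F-F_2$ has rank at most $2r$, $|F_1|_2\le|F|_2$, and
\[
\tn M+\tn{F_2}=\tn{M+F_2}\le nA+\tn{F_1}.
\]
Hence $\tn F/n\le A-T+2\sqrt{2rQ(F)}$. Since $\|W\|\le2+\eta\le3$,
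\begin{equation}\label{eq:nogain}
w(F)\le2(A-T)+A\eta+9\sqrt{rQ(F)} .
\end{equation}

Let $R=\sup_{\hX}Q(\hX-M)$. As $\mx F\le2A$, Lemma~\ref{lem:iso}, \eqref{eq:basic} and \eqref{eq:nogain} give
\[
cR\le4\Delta A^2+C\tau A\eta+18\tau\sqrt{rR}+2\tau\big(2(A-T)-w(X'-M)\big).
\]
Bound $18\tau\sqrt{rR}$ by $cR/2+Cr\tau^2$ and take expectations. By \eqref{eq:gain}, the term $2(A-T)$ cancels, leaving
\[
\E[R\mid\Ev]\le C\big(\Delta A^2+\tau A\nu(A)+r\tau/A+r\tau^2\big).
\]
Here $r\tau^2\le r\tau/A$, because $A\tau\le\tau^2/\Delta\le1$. By \eqref{eq:eta0}, $\tau A\nu(A)\le\rho(A)+\Delta A^2$. Outside $\Ev$, an event of probability at most $n^{-10}\le\Delta$, we have $R\le4A^2$. This proves Theorem~\ref{thm:fixed}a. The upper bound in Theorem~\ref{thm:oracle} follows from $\rho(\bar A)+\Delta\bar A^2\le3r\tau/\bar A$. \qed

\section{Comparison to prior work}

\subsection{Guarantees for the max-norm and the trace-norm}

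\citet{CZ} proved an $O(A\sqrt{n/s})$ error bound for max-norm constrained least squares at constant noise level, and showed that it is minimax optimal over the whole max-norm ball. That ball contains matrices of rank far above $A^2$, and their lower bound does not apply to $\M$. \citet{FLTZ} described the max-norm estimator as suboptimal for exactly low-rank matrices, by comparing this upper bound with the one for the trace-norm, and proposed combining the two penalties. We know of no earlier lower bound establishing this suboptimality. Relative to these works and to \citet{FS}:
\begin{itemize}
\item We show that the slow rate occurs on $\M$, with i.i.d.\ Gaussian noise, throughout the range \eqref{eq:standing}.
\item The earlier upper bounds increase with the radius. The true worst-case error first decreases, as $1/A$, and the best radius improves on those bounds polynomially.
\item For $s\ge s_*$, we determine the error under the best tuning up to absolute constants.
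\end{itemize}

For sampling with replacement, trace-norm estimators achieve error $O(rn\log(n)/s)$ on $\M$ \citep{NW,KLT}. With $r=\sigma=1$, the error $\e_*$ exceeds this, up to logarithms, by a factor ranging from $n^{2/9}$ at $s=s_*$ to $n^{5/12}$ at $s=n^2$. \citet[Section 3.2]{FS} suggested that the trace-norm has no theoretical advantage over the max-norm for squared-error reconstruction. Theorem~\ref{thm:oracle} shows a polynomial advantage. The fast rate is also attainable in the setting of Theorem~\ref{thm:sparse}, by first adding Gaussian noise to the clean observations.

\subsection{Related techniques}

Studying constrained least squares through the largest noise correlation available at each distance from the truth follows the viewpoint of \citet{Ch}. Lemma~\ref{lem:edge}b is a quantitative version, for sampled noise, of an idea of \citet{MS}. They built near-optimal points of a semidefinite program by normalizing the rows of a matrix of top eigenvectors. That fitting noise in many directions can act as regularization is familiar from benign overfitting in linear regression \citep{BLLT}. The decomposition behind \eqref{eq:nogain} is due to \citet{RFP}. The appendices use standard methods: Maurey sampling with level sets, as in \citet{HR}, and the Schur complement argument for local semicircle laws \citep[see][]{EY}.

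\section{Summary}

We studied how far max-norm reconstruction guarantees can be improved for exactly low-rank matrices under i.i.d.\ Gaussian noise. The conclusions are:
\begin{itemize}
\item At the natural radius $\sqrt r$, the $1/\e^2$ sample complexity is a property of the estimator, and no analysis can remove it.
\item A larger radius lowers the exponent to $12/7$, and no tuning lowers it further.
\item The exponent comes from balancing discarded signal, of size $r\tau/A$, against fitted noise, of size $\tau^{3/5}A^{7/5}n^{-2/5}$.
\end{itemize}
The main gap is the range $s<s_*$. There we do not know whether $\e_\circ$ is the best tuned error under identically distributed noise, since Theorem~\ref{thm:sparse} uses two noise levels and an unfavorable minimizer. Our lower bounds also concern the minimizer itself, and not procedures that post-process it, for instance by truncating its rank.

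\appendix

\section{Proof of the Sampling Lemma}

\begin{proof}[Proof of Lemma~\ref{lem:iso}]
By homogeneity, assume $\mx X=1$. By Grothendieck's inequality, $X$ is a convex combination of matrices $2uv^T$ with $u,v\in\{\pm1\}^n$ \citep{SS}. Let $\theta$ range over $2^{-l}$ for $0\le l\le\lceil\log_2n\rceil$. Sample from the convex combination, and apply Hoeffding's inequality to each entry. This gives an average $X^\theta$ of $k_\theta=\lceil C\theta^{-2}\log n\rceil$ such matrices with $|X-X^\theta|_\infty\le\theta/4$.

The set $\Omega_\theta=\{(i,j):|X^\theta_{ij}|\ge\theta/2\}$ contains every entry with $|X_{ij}|\ge\theta$ and no entry with $|X_{ij}|<\theta/4$. Therefore
\begin{equation}\label{eq:levels}
\tfrac14\big(X_{ij}^2-n^{-2}\big)\le\sum_\theta\theta^2\,\mathbf 1\{(i,j)\in\Omega_\theta\}\le22X_{ij}^2 .
\end{equation}
As $X$ varies, $\Omega_\theta$ ranges over a fixed family of at most $2^{2nk_\theta}$ sets. Apply \eqref{eq:conc} with $L=1/s$ and $t=Cnk_\theta$, and take a union bound. W.h.p., for every $\theta$ and every set $\Omega$ in its family, each of $|\Omega|/n^2$ and $s^{-1}\sum_{\Omega}N_{ij}$ is at most twice the other plus $Ck_\theta/d$. Multiply by $\theta^2$, sum over $\theta$, and use \eqref{eq:levels}. The additive error is at most $C\sum_\theta\theta^2k_\theta/d+Cn^{-2}\le C\Delta$.
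\end{proof}

\section{The Resolvent of the Sampled Noise}

\begin{proof}[Proof of Lemma~\ref{lem:res}]
We work in the independent model. The constants $C$ below do not depend on $C_0$.

\emph{The norm.} Theorem 3.1 of \citet{BvH} states that an $n\times n$ matrix with independent $N(0,b_{ij}^2)$ entries has expected spectral norm at most
\[
(1+\delta)\Big(b_1+b_2+5b_*\sqrt{\log n/\log(1+\delta)}\Big)\qquad(0<\delta\le1/2).
\]
Here $b_1$ and $b_2$ are the largest Euclidean lengths of a row and of a column of $(b_{ij})$, and $b_*=\max|b_{ij}|$. Condition on $N$ and take $b_{ij}=\sqrt{N_{ij}/d}$. By \eqref{eq:conc}, w.h.p.\ $\max N_{ij}\le C\log n$ and $b_1,b_2\le1+C\sqrt\Delta$. In particular $b_*\sqrt{\log n}\le C\sqrt\Delta$. The norm is a $b_*$-Lipschitz function of the Gaussians. Taking $\delta=\Delta^{1/3}$ and using Gaussian concentration, w.h.p.\ $\|W\|\le2+C\Delta^{1/3}\le2+\eta_0/2$.

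\emph{Removing one index.} Fix $\eta\in[\eta_0,3]$, and write $z=2+\eta$, $G=G_\eta$, $\gamma=\gamma_\eta$ and $\lambda=\Delta/\eta=o(1)$. For $i\in[2n]$, let $H'$ be $H$ without row and column $i$, let $G'=(zI-H')^{-1}$, and let $v$ be column $i$ of $H$ without its $i$th entry. The vector $v$ is independent of $H'$. It is supported on the half $O_i$ of $[2n]$ that does not contain $i$. The Schur complement formulas give, for $j\ne i$,
\[
1/G_{ii}=z-v^TG'v,\qquad G_{ij}=G_{ii}(G'v)_j,\qquad G_{jj}-G'_{jj}=G_{ij}^2/G_{ii}.
\]
The bound on $\|W\|$ implies $\|H'\|\le2+\eta_0/2$. Condition on any such $H'$, so that $0\prec G'\preceq(2/\eta)I$, and put $\mu=\frac1n\sum_{j\in O_i}G'_{jj}$.

Apply \eqref{eq:conc} twice with $t=C\log n$. First apply it to $\E[v^TG'v\mid N,H']$, a combination of the multiplicities with mean $\mu$ and $L=2/(d\eta)$. Then apply it to the Gaussian form $v^TG'v$ given $N$, with $L=C\log n/(d\eta)$. Also, given $N$, the variable $(G'v)_j$ is Gaussian with variance at most $C(G'^2)_{jj}\log n/d\le CG'_{jj}\log n/(d\eta)$. Thus w.h.p., for all $i$ and $j\neq i$,
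\begin{equation}\label{eq:schur}
|v^TG'v-\mu|\le C(\sqrt{\mu\lambda}+\lambda),\qquad|(G'v)_j|\le C\sqrt{\lambda G'_{jj}}\le C\sqrt{\lambda G_{jj}} .
\end{equation}
By a union bound, we may take this to hold for all $\eta$ in a grid of mesh $n^{-5}$.

\emph{The self-consistent equation.} The diagonal blocks of $G$ are $z(z^2I-WW^T)^{-1}$ and $z(z^2I-W^TW)^{-1}$, and each has trace $n\gamma$. Hence
\[
0\le\gamma-\mu\le\frac{(G^2)_{ii}}{nG_{ii}}\le\frac2{n\eta}\le2\lambda,
\qquad\text{and so}\qquad
\Big|\frac1{G_{ii}}-(z-\gamma)\Big|\le C(\sqrt{\gamma\lambda}+\lambda).
\]
Since $G_{ii}>0$, this forces $\gamma\le C$, so the last error is at most $C\sqrt\lambda$. Some $i$ has $G_{ii}\le\gamma\le C$, which shows $z-\gamma\ge c$. Every $G_{ii}$ is therefore within $C\sqrt\lambda$ of $1/(z-\gamma)$. Averaging over $i$, and using \eqref{eq:schur} off the diagonal, we get
\[
|G-\gamma I|_\infty\le C\sqrt\lambda,\qquad|\gamma^2-z\gamma+1|\le C\sqrt\lambda .
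\]
Both bounds extend from the grid to all of $[\eta_0,3]$, because $\|\partial_\eta G_\eta\|\le4/\eta_0^2\le n$.

The roots of $x^2-zx+1$ are $m(z)$ and $1/m(z)$, and they are at least $2\sqrt\eta$ apart. So $\gamma$ lies within $C\sqrt{\lambda/\eta}\le CC_0^{-3/2}\sqrt\eta\le\sqrt\eta/1000$ of one of them. At $\eta=3$ this root is $m(z)$, since $\gamma\le2/3$ while $1/m(5)>4$. By continuity in $\eta$, it is $m(z)$ on the whole interval.
\end{proof}

\end{document}
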